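# Spatial adaptation of Bayesian unsupervised trees: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian trees estimate a multivariate density by averaging histograms over recursive partitions. Liu and Ma (2024) showed that, under the optional Pólya tree prior and the Dirichlet prior, the posterior concentrates adaptively at a near minimax rate when the square root of the density lies in an anisotropic Besov space or Besov ball. We give a short, self-contained proof of this theorem over its whole parameter range. For both priors, the likelihood of a histogram with $t$ cells never exceeds $n^{O(t)}$ times the marginal likelihood. Jensen's inequality turns this into a bound on the posterior risk, without tests, sieves or covering numbers. The approximation error is then bounded directly in Kullback–Leibler divergence, one split at a time. The same two steps give the rates for region-wise classes and weak-$\ell_{p'}$ balls.

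**Keywords:** Density Estimation, Optional Pólya Tree, Anisotropic Besov Spaces, Posterior Concentration, Oracle Inequality

## 1. Introduction

A multivariate density may be rough in some directions and flat in others, and it may vanish in places or have unbounded spikes. A prior on recursive partitions lets the data decide where, and along which coordinates, to refine a histogram. Two common choices are the optional Pólya tree (OPT, Wong and Ma 2010) and the Dirichlet prior (Lu et al., 2013).

Concentration rates were obtained by Liu et al. (2023) for the Dirichlet prior, and by Castillo and Randrianarisoa (2022) for the OPT with univariate Hölder densities bounded away from zero. Liu and Ma (2024) treat both priors over anisotropic Besov classes. Later work on anisotropic trees concerns other procedures, such as empirical risk minimization (Xu et al., 2026) and greedy empirical Bayes (Sha et al., 2026).

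The only proof of Liu and Ma's theorem known to us is the original one. For the OPT it verifies the conditions of the testing theorem of Ghosal et al. (2000). This involves a covering number bound, a comparison between tree shapes, and the inequality of Wong and Shen (1995) between Hellinger and Kullback–Leibler (KL) neighborhoods. For the Dirichlet prior it invokes a concentration theorem of Liu et al. (2023). Both cases also draw on anisotropic approximation theory.

This paper gives one argument for both priors that needs none of these ingredients. Beyond textbook inequalities, it uses only Fatou's lemma and martingale convergence.

Several of the ideas have precedents. Fractional powers of the likelihood are a known substitute for tests (Barron and Cover, 1991; Walker and Hjort, 2001; Bhattacharya et al., 2019). Zhang (2006, Corollary 3.3) uses them to bound the risk of the ordinary posterior, with the help of a bracketing cover. The closest argument is that of Martin and Walker (2019, Lemmas 1 and 2), who compare both the numerator and the denominator of the posterior with the maximized likelihood on a sieve of known complexity. For unknown complexity they temper the likelihood or alter the model weights. Here the comparison is made on all trees at once, and an exponent of order $1/\log n$ lets the unaltered prior absorb its cost. Pointwise likelihood bounds for tree mixtures are familiar from data compression (Willems et al., 1995).

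For the approximation step, we combine the chain rule for entropy along a tree (see, for example, Sha et al. 2026, Lemma 1) with a crude form of the two-point logarithmic Sobolev inequality of Gross (1975). Cont and Heidari (2026, Section 5.4) use a continuous logarithmic Sobolev inequality for a similar purpose when the Fisher information is finite.

We close the introduction with notation. The dimension $d$ is fixed, $\Omega=[0,1]^d$, and $\mu$ is Lebesgue measure. The sample $\mathcal Y_n=(Y_1,\dots,Y_n)$, $n\ge3$, is i.i.d. with density $f_0=g_0^2$, where $g_0\ge0$. We write $\rho(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ and $\mathrm{KL}(f,f')=\int f\log(f/f')$, with $0\log0=0$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d$ and on the parameters of the prior and the function class, but not on $n$ or $f_0$. In Theorem 1 and its proof they are also independent of the radius $L$.

Sections 2 and 3 recall the function classes and the priors, and Section 4 states the results. Section 5 reduces the main theorem to two propositions, which are proved in Appendices A and B.

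## 2. Characterization of spatial heterogeneity

The classes are those of Liu and Ma (2024). Throughout, $2\le p\le\infty$ and $1\le q\le\infty$. For $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_d)$, let $\sigma_{\min}=\min_l\sigma_l$ and define $\bar\sigma$ by $d/\bar\sigma=\sum_l1/\sigma_l$.

### 2.1. Anisotropic Besov spaces

Let $e_l$ be the $l$-th unit vector and put
$$\delta_{l,h}g(y)=g(y+he_l)-2g(y)+g(y-he_l).$$
Norms of $\delta_{l,h}g$ are taken over the set where all three points lie in the domain. For $\boldsymbol\sigma\in(0,1]^d$, the class $B^{\boldsymbol\sigma}_{p,q}(\Omega,L)$ consists of the functions with
$$\|g\|_p+\sum_{l=1}^d\Big(\int_0^\infty\big(h^{-\sigma_l}\|\delta_{l,h}g\|_p\big)^q\,\frac{dh}h\Big)^{1/q}\le L. \tag{1}$$
Here and below, a supremum is meant when $q=\infty$.

### 2.2. Haar basis and Besov balls

Let $\boldsymbol\sigma\in(0,\infty]^d$. The *level-$j$ grid* has side $2^{-\lfloor j\sigma_{\min}/\sigma_l\rfloor}$ in direction $l$, and we denote its number of cells by $N_j$. Thus $N_{j+1}\le2^dN_j$. Let $V_j$ be the space of functions constant on its cells, and $P_j$ the orthogonal projection onto $V_j$. The tensor Haar wavelets $\Xi_j$ form an orthonormal basis of $V_{j+1}\ominus V_j$, and each is supported on one level-$j$ cell.

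Fix $j_0\ge0$. The Haar basis consists of the normalized indicators of the level-$j_0$ cells and the wavelets of levels $j\ge j_0$. The Besov ball $\widetilde B^{\boldsymbol\sigma}_{p,q}(\Omega,L)$ consists of the functions in its closed span with
$$\|P_{j_0}g\|_p+\Big(\sum_{j\ge j_0}\big(2^{j\sigma_{\min}}N_j^{1/2-1/p}\,\|(\langle g,\xi\rangle)_{\xi\in\Xi_j}\|_{\ell_p}\big)^q\Big)^{1/q}\le L. \tag{2}$$
As in Liu and Ma (2024), $\sigma_l=\infty$ means that direction $l$ is never divided and $g$ does not depend on $y_l$.

### 2.3. Region-wise classes and weak-$\ell_{p'}$ sparsity

These classes are not needed for the main theorem. On a dyadic rectangle $\mathcal R$, the classes $B^{\boldsymbol\sigma}_{p,q}(\mathcal R,L)$ and $\widetilde B^{\boldsymbol\sigma}_{p,q}(\mathcal R,L)$ are defined by taking norms and inner products over $\mathcal R$, keeping the basis functions that meet $\mathcal R$.

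For $0<p'<2$, the ball $\mathrm{wl}^{p'}_{\boldsymbol\sigma}(\Omega,C)$ consists of the Haar series $g=\sum_{m\ge1}c_m\xi_m$, ordered by decreasing $|c_m|$, such that
$$|c_m|\le Cm^{-1/p'},\qquad \mu(\operatorname{supp}\xi_m)\ge c_\mu m^{-c_v}, \tag{3}$$
where $c_\mu,c_v>0$ are fixed.

## 3. Prior distributions on trees

A tree $T$ is grown from $\Omega$ by repeatedly halving a cell along one coordinate. Let $|T|$ be its number of leaves and $\Theta_T$ the set of densities constant on each leaf. Averaging $f_0$ over each leaf gives a density $f_T\in\Theta_T$. We regard a prior $\pi$ as a law on pairs $(T,f)$ with $f\in\Theta_T$. Fix $\alpha_0\in(0,1)$.

### 3.1. Optional Pólya tree

A node at depth $j<\overline{\mathfrak D}=\lfloor\log_2(n/\log n)\rfloor$ is split with probability $\tau_j=c_\tau2^{-\nu j}$, where $0<c_\tau\le1/2$ and $\nu\ge1$. Nodes at depth $\overline{\mathfrak D}$ are not split. Each split uses a uniformly chosen coordinate and divides the mass in proportions $(\omega,1-\omega)$, with $\omega\sim\mathrm{Beta}(\alpha_0,\alpha_0)$. All these choices are independent.

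### 3.2. The Dirichlet prior

A tree with $t\le\lfloor n/\log n\rfloor$ leaves has probability proportional to $\exp(-\lambda t\log t)$, where $\lambda>0$. Given the tree, the leaf masses are $\mathrm{Dirichlet}(\alpha_0,\dots,\alpha_0)$.

Under either prior, we call $T$ *admissible* if it has positive probability. An admissible tree has size and depth at most $n$.

## 4. Spatial adaptation properties

Let $\Pi(\cdot\mid\mathcal Y_n)$ be the posterior, and define its risk by
$$\mathcal E_n=\mathbb E_{f_0}\int\rho^2(f_0,f)\,d\Pi(f\mid\mathcal Y_n).$$
Liu and Ma call $\epsilon_n$ a concentration rate if $\Pi(\rho(f_0,f)\ge M_n\epsilon_n\mid\mathcal Y_n)\to0$ in probability for some $M_n$ at most polynomial in $\log n$. By Markov's inequality, this holds with $M_n=(\log n)^2$ whenever
$$\mathcal E_n\lesssim\epsilon_n^2(\log n)^3\qquad\text{for all large }n. \tag{4}$$
We prove their main theorem in this stronger form.

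**Theorem 1** *Let $g_0\in B^{\boldsymbol\sigma}_{p,q}(\Omega,L)$ with $\boldsymbol\sigma\in(0,1]^d$, or $g_0\in\widetilde B^{\boldsymbol\sigma}_{p,q}(\Omega,L)$ with $\boldsymbol\sigma\in(0,\infty]^d$. For each of the two priors, (4) holds uniformly over the class with*
$$\epsilon_n=(Ld)^{\frac d{2\bar\sigma+d}}\,n^{-\frac{\bar\sigma}{2\bar\sigma+d}}.$$

When $\bar\sigma=\infty$ the rate is read as $n^{-1/2}$. Their other two theorems follow by changing the approximating tree.

**Theorem 2** *Let $\Omega_1,\dots,\Omega_S$ be the leaves of a fixed tree. Suppose each $g_0|_{\Omega_s}$ lies in $B^{\boldsymbol\sigma_s}_{p,q}(\Omega_s,L)$ or $\widetilde B^{\boldsymbol\sigma_s}_{p,q}(\Omega_s,L)$, and put $\sigma=\min_s\bar\sigma_s$. For each of the two priors, (4) holds with $\epsilon_n=(Ld)^{\frac d{2\sigma+d}}S^{\frac{\sigma+d}{2\sigma+d}}n^{-\frac\sigma{2\sigma+d}}$ and a constant that may depend on the fixed tree.*

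**Theorem 3** *Let $g_0\in\mathrm{wl}^{p'}_{\boldsymbol\sigma}(\Omega,C)$. For the Dirichlet prior, (4) holds with $\epsilon_n=C^{p'/2}n^{-(1-p'/2)/2}$.*

## 5. Outline of the proof

The statistical step is an oracle inequality that assumes nothing about $f_0$. It is proved in Appendix A.

**Proposition 4** *For either prior, every density $f_0$ and every admissible tree $T$,*
$$\mathcal E_n\lesssim\log n\,\Big(\mathrm{KL}(f_0,f_T)+\frac{|T|\log n}n\Big).$$

The analytic step, proved in Appendices B.1 and B.2, supplies a tree to insert.

**Proposition 5** *Under the assumptions of Theorem 1, with $r=\bar\sigma/d<\infty$, there are trees $G_k$, $k\ge0$, of depth $k$ and size $2^k$ such that*
$$\mathrm{KL}(f_0,f_{G_k})\lesssim L^2(k+1)^2\,2^{-2rk}.$$

**Proof of Theorem 1** If $\bar\sigma=\infty$, then $f_0=1$ and we apply Proposition 4 to the one-leaf tree. Otherwise choose $k$ with $2^k\le(L^2n)^{1/(2r+1)}<2^{k+1}$. For large $n$ we have $1\le2^k\le n/\log n$, so $G_k$ is admissible for both priors. Both $L^22^{-2rk}$ and $2^k/n$ are $\lesssim\epsilon_n^2$, and $k+1\lesssim\log n$. The two propositions give (4). ∎

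## 6. Discussion

The usual prior thickness condition is imposed near $f_0$ only. For tree priors it is just as easy to verify near every histogram, and it then also does the work of the entropy condition. Likewise, smoothness of $\sqrt{f_0}$ controls the KL error directly, so no conversion from the Hellinger distance is needed.

The direct route also covers the edges of the parameter range. The tail bound (19) of Liu and Ma (2024) decays only for $\nu>2$, and their use of the Wong–Shen inequality with $\delta=1$ requires $f_0\in L^2$. Neither restriction appears in their theorem, and neither is needed here. We have not tried to optimize the power of $\log n$.

## Appendix A. Proof of Proposition 4

### A.1. Decay and thickness of the priors

**Lemma 6** *For either prior there is $\kappa\ge2$, independent of $n$, such that*
$$\int2^{|T|}\,d\pi\le n^\kappa \tag{5}$$
*and, for every admissible $T$ and every $f^*\in\Theta_T$,*
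$$\pi\{f:\ f\ge(1-1/n)f^*\text{ on }\Omega\}\ge4n^{-\kappa|T|}. \tag{6}$$

**Proof** Let $\theta\sim\mathrm{Dirichlet}(\alpha_0,\dots,\alpha_0)$ have $t\le n$ coordinates, and let $\theta^*$ be a probability vector. The set $\{\theta\ge(1-n^{-2})\theta^*\}$ is a translate of the simplex scaled by $n^{-2}$, so its volume is $n^{-2(t-1)}/(t-1)!$. Since $\alpha_0<1$, the density of $\theta$ is at least $\Gamma(t\alpha_0)/\Gamma(\alpha_0)^t\ge\alpha_0^t/2$. Hence
$$\mathbb P\{\theta\ge(1-n^{-2})\theta^*\}\ge\eta^t,\qquad\eta=\alpha_0/(2n^3). \tag{7}$$

*Dirichlet prior.* A tree with $t$ leaves is determined by listing its $2t-1$ nodes in preorder, each marked as a leaf or by its split coordinate. So there are at most $(d+1)^{2t}$ such trees. Put $K=\sum_{t\ge1}2^t(d+1)^{2t}t^{-\lambda t}<\infty$. The normalizing constant of the prior lies in $[1,K]$, so the left side of (5) is at most $K$. By (7), the left side of (6) is at least $K^{-1}(n^{-\lambda}\eta)^{|T|}$.

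*OPT.* Toss the splitting coins in advance at all $2^j$ positions of each depth $j<\overline{\mathfrak D}$. Then $|T|-1$ is at most the number of successes, so
$$\int2^{|T|}d\pi\le2\prod_{j<\overline{\mathfrak D}}(1+\tau_j)^{2^j}\le2e^{\overline{\mathfrak D}/2}\le2n.$$
An admissible $T$ has probability at least $(c_\tau n^{-\nu}/(2d))^{|T|}$. Given $T$, apply (7) with $t=2$ at each internal node, with $\theta^*$ the proportions in which $f^*$ divides that node's mass (arbitrary if the mass is zero). These events hold together with probability at least $\eta^{2|T|}$. Multiplying along each branch then gives $f\ge(1-n^{-2})^nf^*\ge(1-1/n)f^*$.

In both cases (5) and (6) follow for large enough $\kappa$. ∎

### A.2. A bound for the posterior risk

Let $R(f)=\prod_{i=1}^n(f/f_0)(Y_i)$ and $Z=\int R\,d\pi$, so that the posterior has density $R/Z$ with respect to $\pi$. Restrict the integral defining $Z$ to the set in (6) and use $(1-1/n)^n\ge1/4$. This gives
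$$R(f)\le n^{\kappa|T|}Z\qquad\text{for every admissible }T\text{ and every }f\in\Theta_T. \tag{8}$$
With $\beta=1/(\kappa\log_2n)<1/2$, this reads $(R(f)/Z)^\beta\le2^{|T|}$.

The weighted arithmetic–geometric mean inequality gives $f^{1-\beta}f_0^\beta\le(1-2\beta)f+2\beta\sqrt{ff_0}$. The right side integrates to $1-\beta\rho^2(f_0,f)$, so
$$\mathbb E_{f_0}R(f)^{1-\beta}\le e^{-n\beta\rho^2(f_0,f)}.$$
Write $\rho=\rho(f_0,f)$. The last two bounds and (5) give
$$\mathbb E_{f_0}\int e^{n\beta\rho^2}Z^{1-\beta}\,d\Pi(\cdot\mid\mathcal Y_n)
=\int e^{n\beta\rho^2}\,\mathbb E_{f_0}\big[R^{1-\beta}(R/Z)^\beta\big]\,d\pi\le\int2^{|T|}d\pi\le n^\kappa. \tag{9}$$

Now fix an admissible $T$. We may assume $\mathrm{KL}(f_0,f_T)<\infty$. Applying (8) to $f_T$ gives
$$\mathbb E_{f_0}\log(1/Z)\le n\,\mathrm{KL}(f_0,f_T)+\kappa|T|\log n.$$
Since also $\mathbb E_{f_0}Z\le1$, the variable $\log Z$ is integrable. Taking logarithms in (9) and using Jensen's inequality, we obtain
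$$n\beta\,\mathcal E_n\le\kappa\log n+(1-\beta)\,\mathbb E_{f_0}\log(1/Z)\le n\,\mathrm{KL}(f_0,f_T)+2\kappa|T|\log n.$$
Dividing by $n\beta$ proves Proposition 4. ∎

## Appendix B. Approximation results

### B.1. One round of splits

Put $H(T)=\int f_T\log f_T=\int f_0\log f_T$.

**Lemma 7** *Let $T'$ arise from $T$ by halving some leaves $A$ into $A_0$ and $A_1=A_0+v_A$, and put*
$$D^2=\sum_A\int_{A_0}\big(g_0(y+v_A)-g_0(y)\big)^2dy.$$
*Then $H(T')-H(T)\le2D^2\le4\|g_0-u\|_2^2$ for every function $u$ constant on the leaves of $T$.*

**Proof** Let $a$ and $b$ be the $L^2$ norms of $g_0$ on $A_0$ and $A_1$, and let $m=(a^2+b^2)/2$. Leaves with $m=0$ contribute nothing to $H(T')-H(T)$. By $\log x\le x-1$, any other halved leaf contributes
$$a^2\log\frac{a^2}m+b^2\log\frac{b^2}m\le\frac{(a^2-b^2)^2}{a^2+b^2}\le2(a-b)^2.$$
The triangle inequality gives $|a-b|\le\|g_0(\cdot+v_A)-g_0\|_{L^2(A_0)}$, which proves the first bound. The second follows from $(x-x')^2\le2(x-u)^2+2(x'-u)^2$. ∎

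Suppose $T_0,T_1,\dots$ are successive refinements, and $f_0$ is measurable, up to a null set, with respect to the $\sigma$-field they generate. Then $f_{T_j}\to f_0$ almost everywhere by martingale convergence. As $x\log x$ is bounded below, Fatou's lemma gives
$$\mathrm{KL}(f_0,f_{T_k})=\int f_0\log f_0-H(T_k)\le\sum_{j>k}\big(H(T_j)-H(T_{j-1})\big). \tag{10}$$
The terms of the series are nonnegative by convexity.

### B.2. Anisotropic Besov spaces and balls

We now prove Proposition 5. List the pairs $(l,i)$ with $\sigma_l<\infty$ and $i\ge1$ in nondecreasing order of $i\sigma_l$. Start from $G_0=\{\Omega\}$. If the $k$-th pair is $(l,i)$, form $G_k$ by halving every leaf of $G_{k-1}$ in direction $l$, so that the side in that direction becomes $2^{-i}$. Counting pairs gives $i\le k\le\sum_{l'}i\sigma_l/\sigma_{l'}$, that is,
$$i\le k,\qquad i\sigma_l\ge rk. \tag{11}$$

Let $D_k$ be the quantity $D$ of Lemma 7 for this step. Every coordinate on which $f_0$ depends is halved infinitely often, so (10) gives $\mathrm{KL}(f_0,f_{G_k})\le2\sum_{j>k}D_j^2$. It therefore suffices to show that $D_k\lesssim Lk2^{-rk}$. By (11), this follows from
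$$D_k\lesssim L\,i\,2^{-i\sigma_l}, \tag{12}$$
which we check for each class.

**Besov balls.** Since $|\Xi_j|\le2^dN_j$ and $p\ge2$, Hölder's inequality and (2) bound the $\ell_2$ norm of the level-$j$ coefficients by $2^{d/2}L2^{-j\sigma_{\min}}$. Summing over levels gives
$$\|g_0-P_jg_0\|_2\lesssim L2^{-j\sigma_{\min}} \tag{13}$$
for $j\ge j_0$. It follows that $\|g_0\|_2\lesssim L$, so (13) holds for all $j\ge0$.

Take the largest $j$ with $j\sigma_{\min}<i\sigma_l$. All splits of the level-$j$ grid precede step $k$, so $P_jg_0$ is constant on the leaves of $G_{k-1}$. Lemma 7 with $u=P_jg_0$ gives (12).

**Besov spaces.** Here $D_k$ is the norm of a first difference, while (1) controls second differences. We pass between them by the classical averaging and Marchaud arguments (see DeVore and Lorentz 1993), written out in full. Fix $l$, and write $\sigma=\sigma_l$, $\delta_h=\delta_{l,h}g_0$ and $w(h)=\|\delta_h\|_2\le\|\delta_h\|_p$.

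For $0<s<h<1/2$ and $h_\pm=(h\pm s)/2$, expanding both sides verifies
$$\delta_h(y)=\delta_{h_-}(y+h_+e_l)+\delta_{h_-}(y-h_+e_l)+2\delta_{h_+}(y)-\delta_s(y).$$
All points involved lie between $y-he_l$ and $y+he_l$, so $w(h)\le2w(h_-)+2w(h_+)+w(s)$. Average over $s$, then use Jensen's inequality and (1):
$$w(h)\le\frac5h\int_0^hw(s)\,ds\le5\Big(\frac1h\int_0^hw(s)^q\,ds\Big)^{1/q}\le5Lh^\sigma. \tag{14}$$

Let $b_i$ be the $L^2$ norm of $g_0(y+2^{-i}e_l)-g_0(y)$ over the set where $\lfloor2^iy_l\rfloor$ is even. Then $D_k=b_i$ and $b_1\le\sqrt2\|g_0\|_2\le\sqrt2L$. For $i\ge2$, put $x_m=g_0(y+m2^{-i}e_l)$ and note that
$$2\begin{pmatrix}x_1-x_0\\x_3-x_2\end{pmatrix}=\begin{pmatrix}x_2-x_0\\x_3-x_1\end{pmatrix}+\begin{pmatrix}-(x_2-2x_1+x_0)\\x_3-2x_2+x_1\end{pmatrix}.$$
Taking $L^2$ norms over the set where $4$ divides $\lfloor2^iy_l\rfloor$ gives $2b_i\le b_{i-1}+w(2^{-i})$. Since $\sigma\le1$, induction and (14) give $b_i\le5Li2^{-i\sigma}$, which is (12).

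This proves Proposition 5 and completes the proof of Theorem 1. ∎

### B.3. Region-wise Besov spaces and balls

**Proof of Theorem 2** Appendices B.1 and B.2 did not use $\int f_0=1$, so we may run the construction inside each $\Omega_s$ with parameter $\boldsymbol\sigma_s$. Regions with $\bar\sigma_s=\infty$ need no splits. If all regions are of this kind, apply Proposition 4 to the fixed tree.

For a Besov space, rescaling $\Omega_s$ to $\Omega$ changes the norm in (1) by a bounded factor. For a Besov ball, beyond finitely many levels the retained wavelets are orthogonal on $\Omega_s$ and have a common norm there. Hence (13) holds on $\Omega_s$, with a new constant and some $u\in V_j$ in place of $P_jg_0$. Cells grown from $\Omega_s$ are dyadic and in no direction longer than those grown from $\Omega$, so $u$ is still constant on them.

Attach the resulting depth-$k$ trees to the fixed tree. This gives a tree $T$ of size at most $S2^k$ and depth at most $S+k$. Summing over regions, $\mathrm{KL}(f_0,f_T)\lesssim(k+1)^22^{-2rk}$ with $r=\sigma/d$. For $2^k\asymp n^{1/(2r+1)}$ and large $n$, the tree is admissible for both priors, and Proposition 4 gives (4). ∎

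### B.4. Weak-$\ell_{p'}$ balls

**Proof of Theorem 3** We may assume $\bar\sigma<\infty$, since otherwise $f_0=1$. Put $r=1/p'-1/2$ and $u_i=\sum_{m\le2^i}c_m\xi_m$. By (3), $\|g_0-u_i\|_2^2\lesssim2^{-2ri}$.

The trees $G_k$ of Appendix B.2 form one infinite tree. Every level-$j$ grid occurs among them, and consecutive levels are at most $d$ steps apart. By (3), the support of $\xi_m$ is a node of depth $O(1+\log m)$. Let $T_i$ be the smallest subtree containing these nodes for $m\le2^i$, together with $d$ generations of their descendants. The $T_i$ are nested, have depth $O(i+1)$ and size $O((i+1)2^i)$, and $u_i$ is constant on the leaves of $T_i$.

We reach $T_{i+1}$ from $T_i$ in $O(i+1)$ rounds of splits, and Lemma 7 applies to each round with $u=u_i$. Since $u_i\to g_0$ in $L^2$, (10) applies and gives $\mathrm{KL}(f_0,f_{T_i})\lesssim(i+1)2^{-2ri}$. Take $2^i\asymp n^{p'/2}$. For large $n$, $T_i$ is admissible for the Dirichlet prior, and Proposition 4 gives $\mathcal E_n\lesssim n^{-(1-p'/2)}(\log n)^3$. ∎
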